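\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\oT}{\overline{T}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Linear codes that asymptotically meet the probabilistic bound on trapping redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trapping redundancy of a binary linear code counts the parity checks needed to give every error of weight $a$ a syndrome of weight at least $b$. Tsunoda and Fujiwara bounded it from above by drawing checks at random, and their bound is exact whenever it equals the codimension $r$. We prove that it can be asymptotically exact even when it exceeds $r$ by a constant factor. We assume that $b\ge5$ is odd, that $a$ is below the Gilbert-Varshamov distance, and that the bound lies in an explicit range, which for suitable $b$ extends beyond $1.1r$. For almost all codes of length $n\ge r^7$, we then determine the trapping redundancy to within one row and find that it is only $O(\log r)$ below the bound. For almost all codes of a fixed rate $R$ close to $1$, with $a$ linear in $n$, the collective trapping redundancy is at least $1-O(\sqrt{1-R})$ times the bound. We also show that an earlier bound, proposed through the Lov\'asz Local Lemma and believed to be true, is false for $a=1$. Its validity for any one $a\ge2$ would imply that binary linear codes exceed the Gilbert-Varshamov rate.
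\end{abstract}

\section{Introduction}
A binary $[n,k,d]$ linear code has many parity-check matrices. Any $r=n-k$ independent dual codewords will do, and further dual codewords may be added at will. The choice matters as soon as a decoder works with the individual checks. An error that violates only a few of them can stall an iterative decoder \cite{Ri}, and it can go unnoticed if the checks are measured unreliably \cite{GNB}. An error of weight $a$ that violates exactly $b$ checks is known as an $(a,b)$-\textit{trapping set}.

Laendner, Hehn, Milenkovic, and Huber \cite{LHMH} asked how many rows it takes to remove all trapping sets with small parameters, and called this number the \textit{trapping redundancy}. They proposed an upper bound based on the Lov\'asz Local Lemma. Tsunoda and Fujiwara \cite{TF} found a gap in its proof, though they expected the statement to be true. They proved another bound by choosing rows at random and repairing the defects. That bound often equals $r$, and in this case it is optimal for a trivial reason.

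When the bound exceeds $r$, its quality is much less clear. It is of Gilbert-Varshamov type, and matching such a bound is usually out of reach. For the minimum distance of binary linear codes, the Gilbert-Varshamov bound has recently been improved by a factor linear in the length \cite{Sa,YZ}, but an exponential improvement has not been ruled out. We know of no published lower bound that matches \cite{TF} when linearly many redundant rows are required.

This paper gives such a lower bound. We work with odd $b\ge5$ and with $a$ below the Gilbert-Varshamov distance. We also require the fraction of redundant rows to be less than half the gap between the Gilbert-Varshamov rate and the first linear programming bound. In this range, we determine the trapping redundancy of almost every code of length $n\ge r^7$ to within one row. The answer has a simple form. The argument of \cite{TF} succeeds when $m$ random checks leave a bounded expected number of trapping sets, while the best choice of $m$ checks succeeds until this expectation reaches $(1+o(1))mr\ln2$. The difference is worth only $O(\log r)$ rows. A second argument treats asymptotically good codes of rate $R$ close to $1$, with a relative loss of $O(\sqrt{1-R})$.

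Two facts make a matching lower bound possible. First, the syndromes produced by a parity-check matrix form a code of dimension $r$, and every code of sufficiently high rate has about as many words of low weight as a random one. Second, a code has at most $2^{mr}$ parity-check matrices with $m$ rows, so a sufficiently long random code can defeat all of them at once.

Our examples are random codes with dense parity-check matrices. They limit bounds that depend only on $n$, $k$, $a$, and $b$, and they leave room for better bounds on special families.

Section \ref{pre} recalls the two earlier bounds and the tools we need. Section \ref{main} proves our main results and then examines the bound of \cite{LHMH}. Section \ref{concl} discusses the restrictions on the parameters.

\section{Preliminaries}\label{pre}
We write $\log$ for the binary logarithm, $h$ for the binary entropy function, and $V(n,a)=\sum_{i=0}^a\binom ni$. Throughout,
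\begin{gather*}
r=n-k,\qquad w=b-1,\qquad p=2^{-r}V(n,a),\\
\mu(m)=2^{-m}V(n,a)V(m,w).
\end{gather*}
Note that $\mu$ is nonincreasing. For $0<\delta=w/m\le1/2$ we have the standard estimates \cite{MS}
\begin{equation}\label{vol}
2^{mh(\delta)}/\sqrt{8w}\le V(m,w)\le2^{mh(\delta)}.
\end{equation}

Let $\C$ be an $[n,k,d]$ code and $1\le a<d$. The \textit{trapping redundancy} $T_{a,b}(\C)$ is the least number of rows in a parity-check matrix under which every vector of weight $a$ has a syndrome of weight at least $b$. The \textit{collective trapping redundancy} $\oT_{a,b}(\C)$ demands this for all weights from $1$ to $a$. Thus $r\le T_{a,b}\le\oT_{a,b}$. Appending the sum of all rows makes every syndrome even. Hence passing from an odd $b$ to $b+1$ costs at most one row, and little is lost by taking $b$ odd.

\begin{theorem}[Tsunoda and Fujiwara \cite{TF}]\label{th:TF}
Let $f(t)$ be the expected value of $r$ minus the rank of a uniformly random $t\times r$ binary matrix. Then $\oT_{a,b}(\C)\le U$, where
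\[
U=\min_{t}\Bigl\{t+\Bigl\lfloor f(t)+\frac{V(n,a)-1}{2^{t}}\sum_{i=1}^bi\binom t{b-i}\Bigr\rfloor\Bigr\}.
\]
\end{theorem}

The earlier claim \cite[Theorem 3.4]{LHMH} concerns $d\ge2a+1$. Let $m_L$ be the least $m$ with
\begin{equation}\label{LLLcond}
e\left(\binom na-\binom{n-a}a\right)2^{-m}V(m,w)\le1.
\end{equation}
It is asserted there that some $m_L$ dual codewords give every vector of weight $a$ a syndrome of weight at least $b$, and therefore that
\begin{equation}\label{LLLbound}
T_{a,b}(\C)\le m_L+r-1.
\end{equation}

To describe our range of parameters, define for $0<\delta<1/2$
\[
\kappa(\delta)=\tfrac12\Bigl(h(\delta)+h\bigl(\tfrac12-\sqrt{\delta(1-\delta)}\bigr)-1\Bigr).
\]
This is half the difference between the first bound of \cite{MRRW} and the Gilbert-Varshamov rate $1-h(\delta)$. It is positive, as one sees by applying $1-h(\frac{1-u}2)<u^2$ to $u=1-2\delta$ and $u=2\sqrt{\delta(1-\delta)}$. Also $\kappa(\delta)<h(\delta)/2$, and $\kappa(\delta)\sim\frac\delta2\log\frac1\delta$ as $\delta\to0$. For fixed $0<\varepsilon<1/2$, we call $m$ \textit{$\varepsilon$-admissible} if
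\[
w\le(\tfrac12-\varepsilon)m\quad\text{and}\quad0\le m-r\le(1-\varepsilon)m\kappa(w/m).
\]
Such an $m$ is less than $2r$. Implied constants may depend on $\varepsilon$ and on other quantities declared fixed.

Let $M$ be the least $m\ge r$ with $\mu(m)\le1$, and suppose that $M$ is $\varepsilon$-admissible. Take $t=M$ in Theorem \ref{th:TF}. The coefficients $\binom M{b-i}$ decrease geometrically in $i$. Moreover, $f(M)$ is at most the expected number of nonzero vectors in the kernel, which is less than $1$. Hence
\begin{equation}\label{UM}
U\le M+O(1).
\end{equation}
By the continuity of $\kappa$ and its behavior at $0$, there is $c_0=c_0(\varepsilon)>0$ such that every $m$ with $\max\{r,(1-c_0)M\}\le m<M$ is $(\varepsilon/2)$-admissible. Since $V(m+1,w)\le\frac{m+1}{m+1-w}V(m,w)$, every such $m$ satisfies
\begin{equation}\label{decay}
\mu(m)\ge(1+\varepsilon)\mu(m+1),\quad\mu(m)>(1+\varepsilon)^{M-1-m}.
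\end{equation}

A \textit{random code} is the kernel $\C$ of a uniformly random $r\times n$ binary matrix $H$. An event holds \textit{with high probability} (whp) if its probability tends to $1$ as $r\to\infty$. In all our settings $n-r\to\infty$ and $p\to0$, so whp $H$ has rank $r$ and $d>a$. Given that $H$ has rank $r$, the code is uniform among all $[n,k]$ codes. For an $m\times r$ matrix $G$, put
\[
B_G=\{s\in\F^r\setminus\{0\}:\wt(Gs)\le w\}.
\]
The parity-check matrices of $\C$ with $m$ rows are the products $GH$ with $G$ of rank $r$. Since zero rows may be appended, $T_{a,b}(\C)\le m$ if and only if some such $G$ satisfies $Hv\notin B_G$ for all $v$ of weight $a$. The same holds for $\oT_{a,b}$ with $1\le\wt(v)\le a$.

We use the following known results.

\begin{proposition}\label{prop:dep}
Let each of the events $A_1,\dots,A_N$ be determined by a subset of a family of independent random variables. Write $i\sim j$ if $i\ne j$ and the two subsets meet. Let $P$ be the probability that no $A_i$ occurs.
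\begin{enumerate}
\item (Local Lemma \cite{AS}) If $0\le x<1$ and $\Pr(A_i)\le x(1-x)^{|\{j:j\sim i\}|}$ for all $i$, then $P\ge(1-x)^N$.
\item (Suen's inequality, as in \cite{Ja}) If $\sum_{j\sim i}\Pr(A_j)\le\xi$ for all $i$, then $P\le\exp(-\sum_i\Pr(A_i)+\Delta e^{2\xi})$, where $\Delta=\sum_{\{i,j\}:i\sim j}\Pr(A_i\cap A_j)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Edmonds \cite{Ed}]\label{prop:Ed}
If a finite set $X$ of vectors satisfies $|X\cap W|\le L\dim W$ for every subspace $W$, where $L$ is a positive integer, then $X$ can be partitioned into $L$ linearly independent sets.
\end{proposition}

\section{Matching bounds by probabilistic combinatorics}\label{main}
\subsection{Long codes}
Our first result locates the point at which $m$ rows cease to suffice.

\begin{theorem}\label{th:long}
Fix $\varepsilon,\eta\in(0,1/2)$ and let $r\to\infty$. Suppose that $n\ge r^7$, $a\ge1$, $V(n,a)=o(2^r)$, $b\ge5$ is odd, and $m$ is $\varepsilon$-admissible. Let $\C$ be a random code.
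\begin{enumerate}
\item If $\mu(m)\ge(1+\eta)mr\ln2$, then whp $T_{a,b}(\C)>m$.
\item If $\mu(m)\le(1-\eta)mr\ln2$, then whp $\oT_{a,b}(\C)\le m$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first is an application of Delsarte's polynomial method with classical estimates for Krawtchouk polynomials. See \cite{MRRW,KL,ABL} for the method and for related bounds on distance distributions.

\begin{lemma}\label{lem:count}
Let $w\ge2$ be even and $\delta=w/m<1/2$. In every $[m,r]$ code, the number of words of weight at most $w$ is at least
\[
V(m,w)\Bigl(2^{r-m}-\sqrt{\tfrac{8w}{1-2\delta}}\;2^{-m\kappa(\delta)}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
For $z\in\F^m$ let $\Psi(z)=\sum_{\wt(x)\le w}(-1)^{x\cdot z}$. For a code $D$, the number in question is $2^{r-m}\sum_{z\in D^\perp}\Psi(z)$. As $\Psi(0)=V(m,w)$, by (\ref{vol}) it suffices to show that $\Psi(z)<0$ implies
\begin{equation}\label{psi}
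\Psi(z)^2\le(1-2\delta)^{-1}2^{2m(h(\delta)-\kappa(\delta))}.
\end{equation}
Let $z\ne0$ and $y=m+1-2\wt(z)$. Then $\Psi(z)=Q_w(y)/w!$, where
\[
\sum_jQ_j(y)\frac{t^j}{j!}=(1-t)^{(m-1-y)/2}(1+t)^{(m-1+y)/2}.
\]
Differentiating gives $Q_{j+1}=yQ_j-j(m-j)Q_{j-1}$. So $Q_w$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(m-j)}$, $1\le j<w$. Its roots have absolute value at most $um$, where $u=2\sqrt{\delta(1-\delta)}$. Since $w$ is even, $\Psi(z)<0$ forces $|y|\le um$.

On the circle $|t|^2=\delta/(1-\delta)$ we have $|1\pm t|^2=(1\pm\sigma)/(1-\delta)$ for some $\sigma\in[-u,u]$. Cauchy's estimate therefore gives
\[
\Psi(z)^2\le2^{mh(\delta)}\max_{|\sigma|\le u}\frac{(1-\sigma)^{\frac{m-y}2}(1+\sigma)^{\frac{m+y}2}}{\sqrt{1-\sigma^2}}.
\]
The denominator is at least $1-2\delta$. The numerator is largest at $\sigma=y/m$, where it is at most $2^{m(1-h((1-u)/2))}$. This proves (\ref{psi}).
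\end{IEEEproof}

For admissible $m$ and odd $b\ge5$, write
\[
V=V(m,w),\quad\beta=2^{r-m}V,\quad\pi=2^{-m}V,
\]
so that $\mu(m)=p\beta$. We have $m\kappa(w/m)=\Omega(w\log(m/w))$ and $\log(8w)=o(w\log(m/w))$. Hence (\ref{vol}), the inequality $\kappa<h/2$, and Lemma \ref{lem:count} show that for large $r$,
\begin{equation}\label{beta}
\beta\ge V^{1/2+\varepsilon/3}\quad\text{and}\quad|B_G|\ge(1-o(1))\beta
\end{equation}
uniformly over all $G$ of rank $r$.

The second lemma is a Poisson estimate. For codewords of low weight in a random code, an estimate of this kind appears in \cite{HHLT}. We need small relative error at probabilities as low as $e^{-\Theta(r^2)}$, and we obtain it from the independence of the columns of $H$.

\begin{lemma}\label{lem:poisson}
Let $r\to\infty$, $n\ge r^7$, $a\ge1$, and $p\le1$. Let $\mathcal E$ consist of the vectors in $\F^n$ of weight $a$, or of those of weight between $1$ and $a$. Uniformly over $B\subseteq\F^r$ with $p|B|=O(r^2)$,
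\[
\Pr(Hv\notin B\text{ for all }v\in\mathcal E)=(1+o(1))e^{-p|B|}.
\]
Consequently, let $\eta>0$ be fixed and $1\le m=O(r)$. Given at most $2^{mr}$ sets $B$ with $p|B|\ge(1+\eta)mr\ln2$, whp each of them contains $Hv$ for some $v$ of weight $a$.
\end{lemma}
\begin{IEEEproof}
Put $\lambda=p|B|$, $q=2^{-r}|B|$, and $\xi=a^2\lambda/n$. Since $2^a\le V(n,a)\le2^r$, we have $a\le r$. Thus $\xi$ and $\lambda\xi$ tend to $0$, and $q|\mathcal E|=\lambda(1-O(a/n))=\lambda-o(1)$.

The event $Hv\in B$ has probability $q$ and is determined by the columns in the support of $v$. These events are pairwise independent, because two distinct nonzero binary vectors are linearly independent. Each support meets at most $a^2|\mathcal E|/n$ others. In Proposition \ref{prop:dep} we may therefore take $x=q/(1-2\xi)$, and we have $\Delta\le\lambda\xi$. Both resulting bounds are $e^{-\lambda+o(1)}$.

For the last assertion, shrink each set until $p|B|$ exceeds $(1+\eta)mr\ln2$ by at most $1$, and take a union bound.
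\end{IEEEproof}

The third lemma says that many choices of $G$ give almost uncorrelated chances of success. It is needed only for the second part of the theorem.

\begin{lemma}\label{lem:family}
Assume the hypotheses of the second part of Theorem \ref{th:long}, and assume that $w/m$ converges. There is a set $\G$ of $\Omega(2^{mr})$ matrices of size $m\times r$ and rank $r$ such that, uniformly over $G\in\G$, we have $|B_G|\le2\beta$ and
\begin{equation}\label{overlap}
2^{-mr}\sum_{G'\in\G}\bigl(e^{p|B_G\cap B_{G'}|}-1\bigr)=o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
A constant fraction of all $m\times r$ matrices have rank $r$. Choose $G$ uniformly among them, so that its image $D$ is a uniform $[m,r]$ code. Let $X$ be the set of nonzero vectors in $\F^m$ of weight at most $w$. Then $G$ maps $B_G$ bijectively onto $D\cap X$. A nonzero vector lies in $D$ with probability $q=(2^r-1)/(2^m-1)$, and two such vectors both do with probability at most $q^2$. Thus, for $X'\subseteq X$,
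\begin{equation}\label{var}
\operatorname{Var}|D\cap X'|\le\E|D\cap X'|=q|X'|.
\end{equation}

\textit{Case 1: $w/m\to0$.}
Let $K$ be the maximum of $|W\cap X|/\dim W$ over the nonzero subspaces $W$ of $D$, and choose $W$ uniformly among the maximizers. We claim that
\begin{equation}\label{K}
\E(K)\le(1+o(1))\beta/m.
\end{equation}
Fix $0<\gamma<1$ and put $i_0=\lceil\gamma m\rceil$. Let $\ell(x)$ be the last nonzero position of $x$. The set $X_i=\{x\in X:\ell(x)=i\}$ has $V(i-1,w-1)$ elements. Put $N_i=|X_{\max\{i,i_0\}}|$ and $\phi(x)=1/N_{\ell(x)}$. Since $\ell$ takes exactly $\dim W$ values on $W\setminus\{0\}$,
\begin{equation}\label{pivot}
\frac1{\dim W}\sum_{x\in W\cap X}\phi(x)\le\max_i\frac{|D\cap X_i|}{N_i}.
\end{equation}
By (\ref{var}), the right side has expectation at most $q+\sqrt{mq/N_{i_0}}$. Now $N_{i_0}\ge(\gamma/2)^w\binom mw/m$, while $(\gamma/2)^w=V^{-o(1)}$ and $V\ge\binom m4$. So (\ref{beta}) gives $qN_{i_0}/m\to\infty$, and this expectation is at most $(1+o(1))q$.

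The distribution of $W$ is invariant under permutations of the coordinates. Hence the expectation of the left side of (\ref{pivot}) is unchanged if $\phi(x)$ is replaced by its average over the vectors of weight $\wt(x)$. Enlarging a support cannot increase $\phi$, so this average is smallest at weight $w$. There it is at least
\[
\binom mw^{-1}\sum_{i=i_0}^m\frac{\binom{i-1}{w-1}}{V(i-1,w-1)}\ge(1-\gamma-o(1))\frac mV.
\]
As $\gamma$ is arbitrary, (\ref{K}) follows.

Let $\G$ consist of the matrices of rank $r$ with $K\le(1+\eta)\beta/m$. By Markov's inequality, $|\G|=\Omega(2^{mr})$. For $G\in\G$ we have $|B_G|\le rK\le2\beta$. Proposition \ref{prop:Ed} splits $B_G$ into $L=\lceil(1+\eta)\beta/m\rceil$ independent sets, each of size at most $r$. If $G'$ is uniform among all $m\times r$ matrices, the events $s\in B_{G'}$ within one of these sets are independent and have probability $\pi$. H\"older's inequality gives
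\[
\E\bigl(e^{p|B_G\cap B_{G'}|}\bigr)\le(1+\pi e^{pL})^r.
\]
Here $\pi=2^{-(1-o(1))m}$ and $pL\le(1-\eta^2)r\ln2+1$, so the right side is $1+o(1)$. This implies (\ref{overlap}).

\textit{Case 2: $w/m\to\delta>0$.}
Now $\beta=2^{\Omega(m)}$ and $\pi=2^{-\Omega(m)}$. Put $j=\lfloor\frac12\log\beta\rfloor$ and fix $\theta>0$ with $(4m^3\pi)^j\le2^{-2\theta m^2}$ for large $m$. Put
\[
\tau=1-2\delta,\qquad\gamma=\min\{\theta\tau^2/16,\ \eta/3\}.
\]
Write $\chi_y(s)=(-1)^{y\cdot s}$, and write $\E_B$ for the average over $s\in B$. Let $\G$ consist of the matrices $G$ of rank $r$, with rows $y_1,\dots,y_m$, that have the following properties, where $o(1)$ tends to $0$ slowly enough.
\begin{itemize}
\item[(P)] $|B_G|=(1+o(1))\beta$, $\E_{B_G}\chi_{y_i}=\tau+o(1)$, and $\E_{B_G}\chi_{y_i+y_{i'}}=\tau^2+o(1)$ for all $i\ne i'$.
\item[(Q)] The set $\Sigma_G=\{y:|\E_{B_G}\chi_y|\ge\gamma\}$ has at most $2^{\gamma m}$ elements.
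\end{itemize}
We first show that both hold whp. Two coordinates of a uniform element of $X$ are asymptotically independent, and each equals $1$ with probability $\delta+o(1)$. So (P) follows from (\ref{var}) and Chebyshev's inequality, applied to the $O(m^2)$ subsets of $X$ obtained by prescribing two coordinates.

For (Q), write $y=G^Tu$. This identifies $y$ with the coset $u+D^\perp$, and
\[
1+\sum_{s\in B_G}\chi_y(s)=2^{r-m}\sum_{z\in u+D^\perp}\Psi(z).
\]
By (\ref{beta}), if $y\in\Sigma_G$ then $|\Psi|/V$ has sum at least $\gamma/2$ on this coset. Fix $0<\gamma'<1/2$ with $h(\gamma')<\gamma$, and call $z$ \textit{extreme} if it has fewer than $\gamma'm$ ones or fewer than $\gamma'm$ zeros. At most $2^{\gamma m}$ cosets contain an extreme vector. Let $g$ equal $0$ on extreme vectors and $|\Psi|/V$ elsewhere. It suffices to show that whp $g$ has sum less than $\gamma/2$ on every coset.

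If $z$ is not extreme, pair $\lceil\gamma'm\rceil$ of its ones with as many of its zeros. Swapping the first pair on which $x$ has unequal entries preserves $\wt(x)$ and changes the sign of $(-1)^{x\cdot z}$. So $|\Psi(z)|$ is at most the number of $x$ of weight at most $w$ that are constant on every pair. For independent Bernoulli$(w/m)$ coordinates, each such $x$ has probability at least $2^{-mh(w/m)}$, and together they have probability $2^{-\Omega(m)}$. By (\ref{vol}), $\max g=2^{-\Omega(m)}$. By Parseval's identity, the average $\bar g$ of $g$ is at most $V^{-1/2}$. So (\ref{beta}) gives a constant $c>0$ such that
\[
\max g\le2^{-cm}\quad\text{and}\quad2^{m-r}\bar g\le2^{-cm}.
\]
A uniform coset of the random code $D^\perp$ is the image of a uniform injective affine map on $\F^{m-r}$. Fix an integer $t>1/c$. Given the images of $i<t$ points, at most $2^i$ images are determined, and any other image is uniform on a set containing at least half of $\F^m$. Thus the $t$th moment of the sum of $g$ over the coset is at most
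\[
\prod_{i=0}^{t-1}\bigl(2^i\max g+2^{m-r+1}\bar g\bigr)=O(2^{-ctm}).
\]
By Markov's inequality, the expected number of cosets with sum at least $\gamma/2$ is $O(2^{r-ctm})=o(1)$. Hence (Q) holds whp.

It remains to prove (\ref{overlap}). Fix $G\in\G$ and put $A=B_G\cap B_{G'}$. The terms with $|A|\le\beta/m^3$ contribute $o(1)$, since $p\beta\le m^2\ln2$. If $|A|>\beta/m^3$, then $A$ contains at least $(\beta/(2m^3))^j$ linearly independent ordered $j$-tuples. For uniform $G'$, the expected number of such tuples is at most $(2\beta\pi)^j$. So $|A|>\beta/m^3$ has probability at most $2^{-2\theta m^2}$, and the terms with $\beta/m^3<|A|\le\theta\beta$ contribute at most $2^{-\theta m^2}$.

Finally, let $G'\in\G$ have rows $y'_1,\dots,y'_m$ and satisfy $|A|>\theta\beta$. Then $A$ occupies at least a fraction $\theta/2$ of both $B_G$ and $B_{G'}$. Let $J=\{i:\E_A\chi_{y'_i}<\tau/2\}$. The Cauchy-Schwarz inequality and (P) for $G'$ give
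\[
\frac{\theta\tau^2|J|^2}8\le\E_{B_{G'}}\Bigl(\sum_{i\in J}(\chi_{y'_i}-\tau)\Bigr)^2\le4|J|+o(|J|^2),
\]
so $|J|=O(1)$. Let $Y$ be a maximal subset of $\{y'_i:i\notin J\}$ in which no two distinct elements have their sum in $\Sigma_G$. In the same way,
\[
\frac{\theta\tau^2|Y|^2}8\le\E_{B_G}\Bigl(\sum_{y\in Y}\chi_y\Bigr)^2\le|Y|+\gamma|Y|^2,
\]
so $|Y|=O(1)$. Every row with index outside $J$ lies in $Y+\Sigma_G$. By (Q), there are at most $2^{\gamma m^2+O(m)}$ such matrices $G'$. By (P), each has $p|A|\le(1-\eta+o(1))mr\ln2$. Together they contribute at most $2^{\gamma m^2-\eta mr+o(m^2)}$, which is $o(1)$ because $m<2r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:long}]
By (\ref{beta}), every $G$ of rank $r$ has $p|B_G|\ge(1-o(1))\mu(m)$. The first part is therefore the last assertion of Lemma \ref{lem:poisson}, with $\eta/2$ in place of $\eta$.

For the second part, we may pass to a subsequence on which $w/m$ converges. Take $\G$ from Lemma \ref{lem:family}. Let $I_G$ indicate that $Hv\notin B_G$ whenever $1\le\wt(v)\le a$, and put $Z=\sum_{G\in\G}e^{p|B_G|}I_G$. Applying Lemma \ref{lem:poisson} to $B_G$ and to $B_G\cup B_{G'}$, we obtain $\E(Z)=(1+o(1))|\G|$ and
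\[
\E(Z^2)=(1+o(1))\sum_{G,G'\in\G}e^{p|B_G\cap B_{G'}|}.
\]
By (\ref{overlap}), this is $(1+o(1))|\G|^2$. Chebyshev's inequality shows that $Z>0$ whp.
\end{IEEEproof}

The criterion in \cite{TF} for needing no redundant row applies only when $\mu(r)<2$. Taking $m=r$ in Theorem \ref{th:long} shows how far it can be relaxed.

\begin{corollary}\label{cor:zero}
Let $n,a,b,\varepsilon,\eta$ be as in Theorem \ref{th:long}, with $b-1\le(\frac12-\varepsilon)r$. If $\mu(r)\le(1-\eta)r^2\ln2$, then whp $\oT_{a,b}(\C)=r$. If $\mu(r)\ge(1+\eta)r^2\ln2$, then whp $T_{a,b}(\C)>r$.
\end{corollary}

More generally, the theorem leaves only two possible values.

\begin{corollary}\label{cor:two}
Let $n,a,b$ be as in Theorem \ref{th:long}, and let $M$ be $\varepsilon$-admissible. Let $m^*$ be the least $m\ge r$ with $\mu(m)\le(1+\varepsilon/3)mr\ln2$. Then whp
\[
U-O(\log r)\le m^*\le T_{a,b}(\C)\le\oT_{a,b}(\C)\le m^*+1.
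\]
\end{corollary}
\begin{IEEEproof}
Clearly $m^*\le M$. Since $\mu$ is nonincreasing and $\mu(m^*)=O(r^2)$, (\ref{decay}) gives $m^*\ge M-O(\log r)$. With (\ref{UM}), this is the first inequality. Put $\eta=\varepsilon/3$. If $m^*>r$, the first part of the theorem applies to $m^*-1$. If $m^*<M$, the second part applies to $m^*+1$, by (\ref{decay}) and because $(1+\eta)/(1+\varepsilon)\le1-\eta$. If $m^*=M$, it applies to $M$ itself.
\end{IEEEproof}

Table \ref{tab} gives examples. In each row we fix $a$, choose the limits of $M/r$ and $\delta=b/M$, and take $n$ with $\log V(n,a)\sim(1-h(\delta))M$. Then $M$ is admissible for some $\varepsilon>0$. In the second row, for instance, almost every code needs $(0.1+o(1))r$ redundant rows, which is the number Theorem \ref{th:TF} provides.

\begin{table}
\renewcommand{\arraystretch}{1.3}
\caption{Limiting parameters at which Theorem \ref{th:TF} is tight}
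\label{tab}
\centering
\begin{tabular}{ccccc}
\hline\hline
$\delta$ & $\kappa(\delta)$ & $b/r$ & $\frac1r\log V(n,a)$ & $U/r$ and $T_{a,b}/r$\\
\hline
$0.02$ & $0.042$ & $0.0208$ & $0.893$ & $1.04$\\
$0.10$ & $0.095$ & $0.1100$ & $0.584$ & $1.10$\\
$0.20$ & $0.095$ & $0.2200$ & $0.306$ & $1.10$\\
$0.36$ & $0.042$ & $0.3744$ & $0.060$ & $1.04$\\
\hline\hline
\multicolumn{5}{l}{\scriptsize The second and fourth columns are rounded.}
\end{tabular}
\end{table}

\subsection{Asymptotically good codes}
The codes above have vanishing relative distance. We now show that the lower bound largely survives when both the rate and the relative distance are constant.

\begin{theorem}\label{th:good}
There is an absolute constant $R_0<1$ with the following property. Fix $R\in(R_0,1)$ and $\varepsilon,\alpha\in(0,1/2)$ with $h(\alpha)<1-R$. Let $n\to\infty$ with $k/n\to R$ and $a/n\to\alpha$. Suppose that $b\ge5$ is odd, $m$ is $\varepsilon$-admissible, and
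\[
\mu(m)\ge2^{16r\sqrt{1-R}}.
\]
Then a random code whp has $d>a$ and $\oT_{a,b}(\C)>m$.
\end{theorem}

Lemma \ref{lem:poisson} no longer applies, so we expose the columns of $H$ one at a time. This strategy comes from the theory of covering codes \cite{CHLL}. Doron et al.\ \cite{DL} recently used it to handle $2^{\Omega(n^2)}$ sets with small Fourier coefficients at once. Our lemma concerns arbitrary sets of syndromes and measures progress by Shannon entropy, denoted by $\Ent$.

\begin{lemma}\label{lem:hit}
Let $n,k,a$ be as in Theorem \ref{th:good}, and let $\zeta=\sqrt{1-R}$ be sufficiently small. Given at most $2^{2r^2}$ sets $B\subseteq\F^r$ with $|B|V(n,a)\ge2^{(1+15\zeta)r}$, whp each of them contains $Hv$ for some $v$ with $1\le\wt(v)\le a$.
\end{lemma}
\begin{IEEEproof}
Let $c_1,\dots,c_n$ be the columns of $H$, and note that $r\sim\zeta^2n$. Put
\[
t=\lceil3r/\zeta\rceil,\qquad a'=\Bigl\lceil\frac{\zeta r}{\log(1/(2\zeta))}\Bigr\rceil.
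\]
Call the first $n-t\ge n/2$ columns \textit{early}. We have $a'/n\to\alpha'=\zeta^3/\log(1/(2\zeta))$, and $h(2\alpha')\le8\zeta^3$ for small $\zeta$. We may assume $h(\alpha)\ge15\zeta^3$, since otherwise no $B$ qualifies. So $\alpha_1=\alpha-2\alpha'$ is positive, and
\begin{equation}\label{alpha}
h(\alpha)-8\zeta^3\le h(\alpha_1)<\zeta^2.
\end{equation}
Fix $B$, and let $B_i$ consist of all sums of an element of $B$ and at most $i$ early columns. By the \textit{density} of a subset of $\F^r$ we mean its size divided by $2^r$.

\textit{Step 1.} We show that $B_{a-a'-1}$ has density greater than $2^{-\zeta r}$, except with probability $2^{-(3-o(1))r^2}$. For given columns, let $Y_0$ be uniform on $B$ and let $Y_j=Y_{j-1}+E_jc_j$, where the $E_j$ are independent Bernoulli$(\alpha_1)$ variables. Call $Y_j$ \textit{concentrated} if some set $S_j$ of density at most $2^{-\zeta r}$ contains it with probability at least $1-1/n$. Choose $S_j$ as a function of $c_1,\dots,c_j$.

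Call $j\le n-t$ \textit{bad} if $Y_{j-1}$ is concentrated and $\Pr(Y_{j-1}+c_j\in S_{j-1})>1/n$. Given the preceding columns, Markov's inequality shows that $j$ is bad with probability at most $n2^{-\zeta r}$. So the probability of $t$ or more bad indices is at most
\[
2^n(n2^{-\zeta r})^t\le2^{-(3-o(1))r^2}.
\]
Suppose that there are fewer. If $Y_{j-1}$ is concentrated and $j$ is not bad, then testing whether $Y_j\in S_{j-1}$ recovers $E_j$ with error probability at most $1/n$. By Fano's inequality,
\[
\Ent(Y_j)-\Ent(Y_{j-1})=I(E_j;Y_j)\ge h(\alpha_1)-h(1/n).
\]
The entropy never decreases. Thus, if all of $Y_0,\dots,Y_{n-t}$ were concentrated, (\ref{alpha}) would give
\begin{align*}
r&\ge\log|B|+(n-2t)h(\alpha_1)-o(n)\\
&\ge\log|B|+\log V(n,a)-(14+o(1))\zeta r,
\end{align*}
contrary to the hypothesis. So some $Y_j$ with $j\le n-t$ is not concentrated. Since $(a-a'-1)/n\to\alpha_1+\alpha'$, Hoeffding's inequality shows that $Y_j\in B_{a-a'-1}$ with probability at least $1-1/n$. This set therefore has the claimed density.

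\textit{Step 2.} For $y\ne0$, the average of $(-1)^{y\cdot c_j}$ over the early columns exceeds $2\zeta$ in absolute value with probability at most $2e^{-\zeta^2n}=o(2^{-r})$. So whp the random walk that adds a uniform early column has all its nontrivial eigenvalues in $[-2\zeta,2\zeta]$. This event does not depend on $B$. When it holds, two sets of densities $\sigma$ and $\sigma'$ that are not joined by a walk of length $a'$ satisfy
\[
0\ge\sigma\sigma'-(2\zeta)^{a'}\sqrt{\sigma\sigma'},
\]
and hence $\sigma\sigma'\le2^{-2\zeta r}$. Applied to $B_{a-a'-1}$ and the complement of $B_{a-1}$, this shows that the complement has density at most $2^{-\zeta r}$.

\textit{Step 3.} Given early columns for which this conclusion holds, the last $t$ columns all miss $B_{a-1}$ with probability at most $2^{-\zeta rt}\le2^{-3r^2}$. If one of them lies in $B_{a-1}$, then its sum with at most $a-1$ early columns lies in $B$. A union bound over $B$ in Steps 1 and 3 completes the proof.
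\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:good}]
Since $h(\alpha)<1-R$, we have $p\to0$, and so $d>a$ whp. There are at most $2^{mr}\le2^{2r^2}$ matrices $G$ of rank $r$. By (\ref{beta}), each satisfies
\[
|B_G|V(n,a)\ge(1-o(1))2^r\mu(m)\ge2^{(1+15\zeta)r}.
\]
Apply Lemma \ref{lem:hit} to the sets $B_G$.
\end{IEEEproof}

\begin{corollary}
Let $n,k,a,b$ be as in Theorem \ref{th:good}, let $M$ be $\varepsilon$-admissible, and let $R$ be sufficiently close to $1$ in terms of $\varepsilon$. Then whp
\[
\Bigl(1-\frac{17\sqrt{1-R}}{\log(1+\varepsilon)}\Bigr)U\le\oT_{a,b}(\C)\le U.
\]
\end{corollary}
\begin{IEEEproof}
Put $m=M-1-\lceil16\zeta r/\log(1+\varepsilon)\rceil$. If $m<r$, then trivially $\oT_{a,b}(\C)>m$. Otherwise $m$ is $(\varepsilon/2)$-admissible, and the same inequality holds whp by (\ref{decay}) and Theorem \ref{th:good}. Now use (\ref{UM}) and $r\le U$.
\end{IEEEproof}

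\subsection{The bound proposed through the Local Lemma}
We turn to (\ref{LLLbound}). The gap noticed in \cite{TF} cannot be filled.

\begin{proposition}
\begin{enumerate}
\item Inequality (\ref{LLLbound}) fails for the Hamming code of length $2^{27}-1$ with $a=1$ and $b=3$.
\item Fix any $a,b\ge1$. For all large $n$, there is a code of length $n$ with $d\ge2a+1$ such that any $m_L$ dual codewords give some vector of weight $a$ the zero syndrome.
\item Fix $a\ge2$. If (\ref{LLLbound}) holds for all $b$ and all codes with $d\ge2a+1$, then binary linear codes exceed the Gilbert-Varshamov rate by a positive constant at some relative distance in $(0,1/2)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) Since $2^{-6}V(6,2)=22/64<1/e$, inequality (\ref{LLLbound}) asserts that $T_{1,3}\le32$. The columns of $H$ are all the nonzero vectors of $\F^{27}$. So the image of a suitable $G$ would be a $[32,27]$ code of minimum distance at least $3$. This violates the sphere-packing bound, because $33>2^5$.

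2) Take a random code with $r=\lceil(2a+1)\log n\rceil$, so that $d\ge2a+1$ whp. Since $\binom na-\binom{n-a}a\le an^{a-1}$, we have $m_L\le(a-1)\log n+O(\log\log n)$. Every $m_L\times r$ matrix $G$ therefore satisfies
\[
p|\ker G|\ge2^{-m_L}V(n,a)\ge n^{1-o(1)}.
\]
Apply Lemma \ref{lem:poisson} to these kernels.

3) Use the same random code. Fix a small $\xi>0$ and put $\delta=1/2-\xi$,
\[
m=\Bigl\lceil\frac{\log(ean^{a-1})}{1-h(\delta)}\Bigr\rceil,\quad b=\lfloor\delta m\rfloor+1,\quad m'=m+r.
\]
Then (\ref{LLLcond}) holds, so by assumption $T_{a,b}(\C)\le m'$. By Lemma \ref{lem:poisson}, whp any $G$ witnessing this has $|B_G|<m'r/p$. For any set of nonzero vectors, some hyperplane through the origin omits at least half of the set. Repeating this gives a subspace of $\F^r$ that is disjoint from $B_G$ and has dimension at least
\[
r-\log(m'r/p)-1=(a-o(1))\log n.
\]
Its image under $G$ is a code of length $m'$ and minimum distance at least $b$. The limit of $r/m$ is $O(\xi^2)$. So these codes have asymptotic relative distance at least $\delta'=\delta\lim(m/m')=\delta-O(\xi^2)$ and asymptotic rate at least
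\[
\frac a{a-1}\bigl(1-O(\xi^2)\bigr)\bigl(1-h(\delta)\bigr),
\]
with implied constants depending only on $a$. As $1-h(\delta')=(1+O(\xi))(1-h(\delta))$, this rate exceeds $1-h(\delta')$ for small $\xi$.
\end{IEEEproof}

Thus the intermediate assertion of \cite{LHMH} is false for every $a$. For $a\ge2$ we have not disproved (\ref{LLLbound}) itself.

\section{Concluding remarks}\label{concl}
In the admissible range, with $b\ge5$ odd and $a$ below the Gilbert-Varshamov distance, random parity checks are nearly the best choice for a typical code of high rate. No bound in terms of $n$, $k$, $a$, and $b$ can improve on Theorem \ref{th:TF} there by more than $O(\log r)$ rows when $n\ge r^7$. At a fixed rate $R$ near $1$, with $a$ linear in $n$, no such bound can save more than a fraction $O(\sqrt{1-R})$ of the rows.

Some restriction on the number of redundant rows is necessary. Taking $G$ to generate an $[m,r,b]$ code shows that $\oT_{a,b}(\C)\le m$ for every $\C$ with $d>a$. For fixed odd $b$, shortened BCH codes thus give $\oT_{a,b}(\C)\le r+\frac{b-1}2\log r+O(1)$, as in \cite{GNB}. The admissible range extends to $r+(1-\varepsilon-o(1))\frac{b-1}2\log r$, so for fixed $b$ it is essentially as wide as possible. When $b$ is linear in $r$, a wider range may be attainable. However, proving $\oT_{a,b}(\C)\ge(1-o(1))M$ in the case $\log V(n,a)\sim r$ would, by the same construction, show that the Gilbert-Varshamov rate is optimal for binary linear codes.

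Two questions remain. The second part of Theorem \ref{th:long} concerns almost all codes, and we do not know whether a gain of order $mr$ in $\mu(m)$ is available for every code. We also do not know whether the loss $\sqrt{1-R}$ in Theorem \ref{th:good} has the right order.

\end{document}
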